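# A scalarization-free proof of the decomposition theorem for subconvexlike vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a vector equilibrium problem whose bifunction takes values in $\mathbb{R}^n$, ordered componentwise, vanishes on the diagonal and is subconvexlike in its second argument. Popovici proved that its weak solutions are exactly the proper solutions, in Geoffrion's sense, of the subproblems obtained by retaining some of the components. We give a short proof of this theorem, under the same hypotheses, from the definitions alone. Given a weak solution, we discard components for as long as it remains a weak solution. One linear combination of two vectors then shows that it is a proper solution of the remaining subproblem, with an explicit trade-off constant. No separation theorem, scalarization or auxiliary cone is needed.

**Keywords** Vector equilibrium problem · Proper efficiency · Subconvexlike function · Pareto reducibility · Decomposition

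## 1 Introduction

Equilibrium problems provide a common format for optimization problems, variational inequalities and noncooperative games (Blum and Oettli 1994). When the governing bifunction has several real components, every selection of components defines a subproblem, and one may ask how the solutions of these subproblems are related to those of the whole problem.

This question was first studied in multi-criteria optimization. Lowe et al. (1984) showed that the weakly efficient points of a convex problem are the efficient points of its subproblems. Malivert and Boissard (1994) treated strictly quasiconvex objectives, and Popovici (2005) named the property Pareto reducibility. The theorem considered here is due to Popovici (2017, Theorem 3): if the bifunction is subconvexlike in its second argument, then every weak solution is even a *proper* solution of some subproblem.

The earlier proofs of this stronger conclusion that we know all use linear scalarization. Popovici passes to the closure of the upper image, controls properly minimal points under this operation by a family of enlarged cones, and then applies the weighted-sum theorems. The shortest argument known to us is that of Pourkarimi and Soleimani-damaneh (2015, Theorems 3.4 and 3.5), for convex or convexlike multi-criteria problems. It quotes two results. The first, which rests on the separation of convex sets, supplies nonnegative weights. The second, due to Geoffrion (1968), gives properness for the criteria with positive weight.

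Our proof needs neither result. We choose a minimal set of components for which the given point is still a weak solution. Minimality supplies, for each chosen component, a point at which all the other chosen components are negative. Combining this point with an arbitrary one gives Geoffrion's inequality directly.

Both ingredients have precedents. Discarding criteria one at a time and combining two points is the method of Malivert and Boissard (1994) (see also Ehrgott 2005, Proposition 2.35), where it gives efficiency without a bound on the trade-offs. Combining a point with a strictly feasible one is the classical use of Slater's condition, as in Robinson (1975). Benson and Morin (1977) related proper efficiency to the stability of the problems in which all criteria but one become constraints. Our contribution is the observation that a minimal selection of components automatically provides all the Slater points needed for properness.

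Section 2 recalls three notions of minimality. Section 3 defines the equilibrium subproblems and records the only consequence of subconvexlikeness that we use. The decomposition theorem is proved in Sect. 4. None of the proofs relies on a cited result.

## 2 Minimality in multi-criteria optimization

For $u,v\in\mathbb{R}^k$ we write $u\le v$ if $u_i\le v_i$ for all $i$, and $u<v$ if $u_i<v_i$ for all $i$. A point $v$ of a set $S\subseteq\mathbb{R}^k$ is called:

- *weakly minimal* if no $u\in S$ satisfies $u<v$;
- *strongly minimal* if no $u\in S\setminus\{v\}$ satisfies $u\le v$;
- *properly minimal* (Geoffrion 1968) if there is $\mu>0$ such that, whenever $u\in S$ and $u_i<v_i$, some index $j\ne i$ satisfies $v_i-u_i\le\mu(u_j-v_j)$.

The corresponding sets are denoted by $\text{w-min}\,S$, $\text{s-min}\,S$ and $\text{p-min}\,S$. The last definition forces $u_j>v_j$, so that

$$\text{p-min}\,S\subseteq\text{s-min}\,S\subseteq\text{w-min}\,S. \tag{1}$$

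For $k=1$, all three notions say that $v$ is the least element of $S$.

## 3 Vector equilibrium problems and their subproblems

From now on, $D$ is a nonempty subset of a real linear space and $f=(f_1,\dots,f_n):D\times D\to\mathbb{R}^n$ satisfies $f(x,x)=0$ for all $x\in D$. Put $I_n:=\{1,\dots,n\}$ and, for nonempty $I\subseteq I_n$, let $f_I:=(f_i)_{i\in I}$.

A point $x\in D$ is a *weak*, *strong* or *proper solution* of the subproblem governed by $f_I$ if $0$ is, respectively, a weakly, strongly or properly minimal point of $f_I(x,D):=\{f_I(x,y)\mid y\in D\}$. The solution sets are denoted by $\text{w-eq}(D\mid f_I)$, $\text{s-eq}(D\mid f_I)$ and $\text{p-eq}(D\mid f_I)$. The original problem corresponds to $I=I_n$. If $I=\{i\}$, all three sets equal $\{x\in D\mid f_i(x,y)\ge0\text{ for all }y\in D\}$, the solution set of the scalar equilibrium problem.

In terms of $S:=f(x,D)\subseteq\mathbb{R}^n$, the point $x$ is a weak solution for $f_I$ if and only if

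$$\text{every } u\in S \text{ has } u_j\ge0 \text{ for some } j\in I. \tag{2}$$

It is a proper solution for $f_I$ if and only if there is $\mu>0$ such that, for all $u\in S$ and $i\in I$,

$$u_i<0\ \Longrightarrow\ -u_i\le\mu u_j\ \text{ for some } j\in I\setminus\{i\}. \tag{3}$$

Condition (2) is preserved when $I$ is enlarged. Together with (1), this gives

$$\text{p-eq}(D\mid f_I)\subseteq\text{s-eq}(D\mid f_I)\subseteq\text{w-eq}(D\mid f_I)\subseteq\text{w-eq}(D\mid f). \tag{4}$$

A function $g:D\to\mathbb{R}^n$ is $\mathbb{R}^n_+$-*subconvexlike* (Jeyakumar 1985) if there is a vector $e>0$ such that

$$(1-t)g(D)+tg(D)+\varepsilon e\subseteq g(D)+\mathbb{R}^n_+\quad\text{for all } t\in\,]0,1[ \text{ and } \varepsilon>0. \tag{5}$$

The bifunction $f$ is $\mathbb{R}^n_+$-*subconvexlike in its second argument* if $f(x,\cdot)$ has this property for each $x\in D$. The vector $e$ may depend on $x$.

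**Lemma 1** *Let $g:D\to\mathbb{R}^n$ be $\mathbb{R}^n_+$-subconvexlike, and suppose that $S:=g(D)$ satisfies* (2). *If $w=\alpha u+\beta a$ with $u,a\in S$ and $\alpha,\beta>0$, then $w_j\ge0$ for some $j\in I$.*

*Proof* After rescaling, we may assume that $\alpha+\beta=1$. If $w_j<0$ for all $j\in I$, then the same is true of $w+\varepsilon e$ for some small $\varepsilon>0$. By (5), some $s\in S$ satisfies $s\le w+\varepsilon e$. Hence $s_j<0$ for all $j\in I$, contrary to (2). □

## 4 The decomposition theorem

**Theorem 1** *If $f$ is $\mathbb{R}^n_+$-subconvexlike in its second argument, then*

$$\text{w-eq}(D\mid f)=\bigcup_{\emptyset\ne I\subseteq I_n}\text{p-eq}(D\mid f_I). \tag{6}$$

*More precisely, a weak solution $x$ belongs to $\text{p-eq}(D\mid f_I)$ for every $I$ that is minimal, with respect to inclusion, among the nonempty sets satisfying $x\in\text{w-eq}(D\mid f_I)$.*

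*Proof* The inclusion "$\supseteq$" is contained in (4). Conversely, let $x\in\text{w-eq}(D\mid f)$ and put $S:=f(x,D)$. Since $I_n$ satisfies (2), there is a minimal nonempty set satisfying (2). Let $I$ be any such set. If $I$ is a singleton, then weak and proper solutions for $f_I$ coincide, so assume that $|I|\ge2$.

For each $i\in I$, the set $I\setminus\{i\}$ violates (2). Thus there is $a^i\in S$ with $a^i_j<0$ for all $j\in I\setminus\{i\}$, and then $a^i_i\ge0$ by (2). Define

$$\mu:=\max_{i,j\in I,\ i\ne j}\ \frac{1+a^i_i}{-a^i_j}>0. \tag{7}$$

To verify (3), let $u\in S$ and $i\in I$ with $u_i<0$, and consider

$$w:=(1+a^i_i)\,u+(-u_i)\,a^i.$$

Both coefficients are positive, so Lemma 1 gives $j\in I$ with $w_j\ge0$. Since $w_i=u_i<0$, we have $j\ne i$. The inequality $w_j\ge0$ now reads

$$(1+a^i_i)\,u_j\ge(-u_i)(-a^i_j)>0.$$

Therefore $u_j>0$, and division by $-a^i_j$ gives $-u_i\le\mu u_j$. Thus $x\in\text{p-eq}(D\mid f_I)$. □

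**Corollary 1** *Assume that $f$ is $\mathbb{R}^n_+$-subconvexlike in its second argument. This holds, in particular, if $D$ is convex and $f_i(x,\cdot)$ is convex for all $i\in I_n$ and $x\in D$. Then*

$$\text{w-eq}(D\mid f)=\bigcup_{\emptyset\ne I\subseteq I_n}\text{s-eq}(D\mid f_I).$$

*Proof* The equality follows from (4) and (6). In the convex case, $g:=f(x,\cdot)$ satisfies

$$g((1-t)y+tz)\le(1-t)g(y)+tg(z)$$

for all $y,z\in D$ and $t\in\,]0,1[$, so (5) holds for every $e>0$. □

*Remark 1* The hypothesis on $f$ is often stated as convexity of the closure of $f(x,D)+\mathbb{R}^n_+$ for each $x$ (see Breckner and Kassay 1997). One need not know that the two formulations are equivalent, because Lemma 1 is equally immediate from this one. Indeed, when $\alpha+\beta=1$, the vector $w$ lies in the closure of $S+\mathbb{R}^n_+$. If it also lay in the open set $\{v\in\mathbb{R}^n\mid v_j<0\text{ for all }j\in I\}$, that set would meet $S+\mathbb{R}^n_+$, and hence $S$, contrary to (2).

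*Remark 2* The proof of Theorem 1 does not construct a separating hyperplane implicitly. It uses the hypothesis only through the conclusion of Lemma 1, which can hold when no weights exist. For example, let

$$S:=\{(0,0,0),\ (3,-2,-2),\ (-2,3,-2),\ (-2,-2,3)\}.$$

Here $I=\{1,2,3\}$ is a minimal set satisfying (2). For $\alpha,\beta>0$ and two distinct nonzero points $u,a\in S$, two of the coordinates of $\alpha u+\beta a$ are $3\alpha-2\beta$ and $3\beta-2\alpha$, and their sum is positive. All other combinations $\alpha u+\beta a$ are positive multiples of points of $S$. The conclusion of Lemma 1 therefore holds, and our argument gives (3) with $\mu=2$. However, the points of $S$ add up to $(-1,-1,-1)$, so no nonzero $c\ge0$ satisfies $\langle c,u\rangle\ge0$ for all $u\in S$.

*Remark 3* If $F:D\to\mathbb{R}^n$ is $\mathbb{R}^n_+$-subconvexlike, then Theorem 1 applies to $f(x,y):=F(y)-F(x)$, because (5) is invariant under translations of $g$. It shows that the weakly efficient points of $F$ are exactly the properly efficient points of its subproblems. This includes the convex and convexlike cases of Pourkarimi and Soleimani-damaneh (2015), while Corollary 1 gives the decomposition of Lowe et al. (1984).
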